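# Retrieval of orthogonal memories in a continuous Hopfield network: a direct proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that any finite family of orthogonal two-valued patterns can be stored and retrieved in Segura's Hebbian network with continuous topology, under conditions on the sigmoid alone. The patterns are attractors exactly when their amplitude $V_*$ is an attracting fixed point of one scalar function. The proof is a pointwise inequality, and uses neither an energy functional nor linearization.

For a sigmoid that is concave on the positive half-line, the same inequality shows that each of $p$ patterns stored on a domain $K$ attracts a ball of radius $V_*\sqrt{|K|/p}$. This is the exact radius when $p=2$, and the best general bound for every $p\ge2$. We also show that two of the original assertions need correction. The radius $V_*\sqrt{|K|/2}$ fails in general for every $p\ge3$, and the strict slope condition is not necessary for stability with some non-concave sigmoids.

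**Keywords:** associative memory, basins of attraction, Hebb rule, Hopfield model, orthogonal memories, stability.

## 1 Introduction

Little [8] and Hopfield [4] represented memories as attractors of a network of two-state neurons, and Hopfield [5] later allowed graded responses. Segura [10] studied the model in which the neurons themselves form a continuum $K$. The central result of that paper, which we take as its main theorem, is that orthogonal patterns with values $\pm V_*$ are stored and retrieved by the Hebb rule. For a sigmoid $g_\sigma$ with $g_\sigma(V_*^3)=V_*$, it is stated in three parts.

- **(A) Storage** [10, Theorem 3.1]. Any finite number $p$ of such patterns can be stored as equilibria.
- **(B) Stability** [10, Theorems 4.1 and 4.2]. The patterns are stable if and only if $V_*^2g_\sigma'(V_*^3)<1$, and the origin if and only if $\sigma V_*^2<1$.
- **(C) Basins** [10, Theorem 5.1]. For $p\ge2$, the largest ball about a pattern that lies in its basin has radius $V_*\sqrt{|K|/2}$.

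The argument in [10] introduces an energy functional involving $g_\sigma^{-1}$, relates its local minima to attractors, and computes its first and second variations. A further computation treats the basins. The shortest route to local stability that we know of is linearization, used for finite firing rate networks by Betteti, Baggio, Bullo and Zampieri [2, Section 4.1] (see also [3]). It relies on the theorem of linearized stability, leaves the critical slope undecided, and gives no explicit radius.

Here we estimate the distance to the pattern directly. A single argument, the proof of Theorem 3.1 below, gives storage, a necessary and sufficient condition for stability, and a radius of attraction. It does not differentiate or invert the sigmoid, and it invokes no stability theorem.

Parts (B) and (C) cannot be proved in their entirety as printed, because they have counterexamples. We obtain the following.

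- (A) holds as stated.
- (B) holds as stated except when $V_*^2g_\sigma'(V_*^3)=1$. This case cannot occur for sigmoids that are concave on $[0,\infty)$. For other sigmoids the patterns may then be stable, and we determine exactly when.
- For sigmoids concave on $[0,\infty)$, (C) holds when $p=2$. For every $p$ it also holds within the plane spanned by any two patterns. In the whole space it has counterexamples for each $p\ge3$, and the optimal general bound is $V_*\sqrt{|K|/p}$. We give a corresponding bound for all sigmoids for which the patterns are stable.

The results of [10] on general kernels and on saddle points are neither used nor reproved.

The ingredients have precedents. The view of the synaptic matrix as an orthogonal projection is that of Personnaz, Guyon and Dreyfus [9] and of Kanter and Sompolinsky [6]. For $N$ two-state neurons, orthogonal patterns are known to attract within Hamming distance $N/(2p)$ [1][9], and our inequality (5) is an $L^2$ form of the bound on the local field behind that result. Using the distance as a Lyapunov function under a sector condition is classical [7]. Our contribution is to combine these ideas for the model of [10] and to show that the resulting radius is optimal.

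Section 2 fixes the model and Section 3 contains the main proof. Sections 4 and 5 read off its consequences for stability and basins. Section 6, which is needed only for optimality, gives the counterexamples to (C). Section 7 treats finite networks.

## 2 Definitions and a first estimate

Let $K$ be a domain with Lebesgue measure $0<|K|<\infty$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(K)$. The activity evolves by

$$\frac{\partial v(x,t)}{\partial t}=-v(x,t)+g_\sigma\Big(\int_K T(x,y)\,v(y,t)\,dy\Big). \tag{1}$$

As in [10], a *sigmoid* $g_\sigma$ is an odd, non-decreasing $C^1$ function with limits $\pm1$, such that $g_\sigma'(0)=\sigma$ and $|g_\sigma(s)|<\min\{1,\sigma|s|\}$ for $s\ne0$. We call it *concave* if it is concave on $[0,\infty)$, as $\tanh(\sigma s)$ is. Concavity is assumed only where stated.

The *basin* of an equilibrium is the set of initial conditions whose solutions converge to it in $L^2(K)$. The equilibrium is an *attractor*, or *stable*, if its basin contains a ball centred at it.

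Let $\xi^1,\dots,\xi^p:K\to\{-1,1\}$ be any orthogonal functions. Such families exist for every $p$: divide $K$ into $2^p$ parts of equal measure, and let $(\xi^1,\dots,\xi^p)$ take a different sign vector on each. For $V_*>0$, the patterns and the Hebbian kernel are

$$v^\mu=V_*\xi^\mu,\qquad T(x,y)=\frac1{|K|}\sum_{\mu=1}^p v^\mu(x)v^\mu(y). \tag{2}$$

Let $E$ be the span of the patterns, and put

$$Pw=\frac1{|K|}\sum_{\mu=1}^p(\xi^\mu,w)\,\xi^\mu,\qquad f(s)=g_\sigma(V_*^2s). \tag{3}$$

Then $P$ is the orthogonal projection onto $E$, and (1) becomes

$$\dot v=-v+f(Pv). \tag{4}$$

The *storage condition* $g_\sigma(V_*^3)=V_*$ says that $f(V_*)=V_*$.

By the Cauchy–Schwarz inequality, for every $x\in K$,

$$|Pw(x)|\le\frac{\sqrt p}{|K|}\Big(\sum_{\mu}(\xi^\mu,w)^2\Big)^{1/2}=\sqrt{\frac p{|K|}}\;\|Pw\|\le\sqrt{\frac p{|K|}}\;\|w\|. \tag{5}$$

In particular, the bounded map $v\mapsto f(Pv)$ is Lipschitz on bounded subsets of $L^2(K)$. So (4) has a unique global solution for each initial condition.

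## 3 Orthogonal memories: the retrieval theorem

The choice $c=V_*$ in the next theorem gives the patterns, and $c=0$ gives the origin.

**Theorem 3.1:** *Let $f(c)=c$, and let $e=c\,\xi^\mu$ for some $\mu$. Then $e$ is an equilibrium of (4). It is an attractor if and only if, for some $r>0$,*

$$|f(s)-c|<|s-c|\qquad\text{whenever } 0<|s-c|<r. \tag{6}$$

*If (6) holds, then $\|v(t)-e\|$ decreases to zero for every solution with*

$$\|v(0)-e\|<R:=r\sqrt{|K|/p}.$$

**Proof:** Write $\xi=\xi^\mu$. We have $Pe=e$ and, as $f$ is odd, $f(e)=e$. So $e$ is an equilibrium.

Assume (6), and let $0<\|w\|<R$. By (5), $|Pw|<r$ everywhere. Oddness and (6) then give

$$|f(e+Pw)-e|=|f(c+\xi Pw)-c|\le|Pw|,$$

with strict inequality wherever $Pw\neq0$. Hence

$$\|f(e+Pw)-e\|<\|w\|. \tag{7}$$

(If $Pw=0$, the left side is zero.) Let $M(\rho)$ be the maximum of the left side of (7) over $\|w\|\le\rho$. This maximum is attained and is continuous in $\rho$, because $Pw$ ranges over the closed ball of radius $\rho$ in the finite-dimensional space $E$. By (7), $M(\rho)<\rho$ for $0<\rho<R$.

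Now take the inner product of (4) with $v-e$. The distance $\rho(t)=\|v(t)-e\|$ satisfies

$$\dot\rho\le M(\rho)-\rho<0\qquad\text{while } 0<\rho<R. \tag{8}$$

Thus, if $\rho(0)<R$, it decreases to a limit $\ell$. If $\ell>0$, then $\limsup_{t\to\infty}\dot\rho\le M(\ell)-\ell<0$, which is impossible since $\rho\ge0$. So $\ell=0$.

Conversely, suppose that $e$ is an attractor. The function $a(t)\xi$ solves (4) whenever $\dot a=f(a)-a$. Solutions of this scalar equation are monotone, so one starting at $s>c$ can tend to $c$ only if $f(s)<s$. Since $f$ is non-decreasing, we get $c\le f(s)<s$ for all $s>c$ close to $c$. Likewise $s<f(s)\le c$ for all $s<c$ close to $c$. This is (6). ∎

Since orthogonal families exist for every $p$, the first assertion of the theorem proves (A).

## 4 Stability of the memories and of the origin

From now on we assume the storage condition, except in part (ii) of the next statement.

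**Corollary 4.1:**

*(i) The patterns are attractors if $V_*^2g_\sigma'(V_*^3)<1$, and are not if $V_*^2g_\sigma'(V_*^3)>1$. In the case of equality, they are attractors exactly when (6) holds at $c=V_*$ for some $r>0$.*

*(ii) For an arbitrary amplitude $V_*>0$, the origin is an attractor if and only if $\sigma V_*^2\le1$.*

**Proof:** Condition (6) holds for small $r$ if $f'(c)<1$, and fails for every $r$ if $f'(c)>1$. Here $f'(V_*)=V_*^2g_\sigma'(V_*^3)$ and $f'(0)=\sigma V_*^2$. If $\sigma V_*^2=1$, then (6) holds at $c=0$, because $|f(s)|<\sigma V_*^2|s|$ for $s\ne0$. ∎

The storage condition gives $V_*=f(V_*)<\sigma V_*^3$. Equality in (ii) is then excluded, so (ii) agrees with (B). In fact, the origin is never an attractor when patterns are stored. For concave sigmoids, equality in (i) is excluded too.

**Lemma 4.2:** *If the sigmoid is concave, then $f'(V_*)<1$, and (6) holds with $c=r=V_*$.*

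**Proof:** By concavity, $f(s)/s$ is non-increasing for $s>0$. If it took the same value at $s_1<s_2$, then $f$ would be linear on $[0,s_2]$, contrary to $f(s)<f'(0)s$. Hence $s<f(s)\le V_*$ for $0<s<V_*$, and $V_*\le f(s)<s$ for $s>V_*$. This gives (6). Also, for any $0<s<V_*$,

$$f'(V_*)\le\frac{V_*-f(s)}{V_*-s}<1.\qquad∎$$

**Example:** Without concavity, the patterns can be stable at the critical slope. Take $V_*=\frac12$ and

$$f(s)=\tfrac{21}{16}s-s^2\ \text{ on }[0,\tfrac14],\qquad f(s)=s-(s-\tfrac12)^3\ \text{ on }[\tfrac14,\tfrac34].$$

Extend $f$ to an odd $C^1$ function that is concave on $[\frac34,\infty)$ and increases strictly to $1$. Then $g_\sigma(s)=f(4s)$ is a sigmoid with $\sigma=21/4$, and $f'(V_*)=1$. Yet (6) holds at $c=\frac12$ with $r=\frac14$, so the patterns are attractors.

## 5 Size of the basins of attraction

In this section and the next, assume that the patterns are attractors. Let $R_\mu$ be the radius of the largest open ball centred at $v^\mu$ that lies in its basin.

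By (6), $V_*$ is an isolated fixed point of $f$. Let $b$ be a nearest other fixed point, and put

$$r_*=|V_*-b|.$$

The function $f(s)-s$ has constant sign on each of $(V_*-r_*,V_*)$ and $(V_*,V_*+r_*)$. As $f$ is non-decreasing, (6) therefore holds with $r=r_*$. Since $f(0)=0$, we have $r_*\le V_*$. **For concave sigmoids, $r_*=V_*$** by Lemma 4.2.

Upper bounds come from an immediate consequence of (4): *an element of $E$ whose values are all fixed points of $f$ is an equilibrium.*

**Theorem 5.1:** *If $p\ge2$ and the patterns are attractors, then*

$$r_*\sqrt{|K|/p}\;\le\;R_\mu\;\le\;r_*\sqrt{|K|/2}.$$

*For initial conditions restricted to the plane spanned by $v^\mu$ and another pattern $v^\nu$, the radius is exactly $r_*\sqrt{|K|/2}$. In particular, $R_\mu=V_*\sqrt{|K|/2}$ when $p=2$ and the sigmoid is concave.*

**Proof:** The lower bound is Theorem 3.1.

By orthogonality, $\xi^\mu$ and $\xi^\nu$ agree on one half of $K$ and differ on the other. Their plane consists of the functions equal to $\alpha\xi^\mu$ on the first half and $\beta\xi^\mu$ on the second, with $\alpha,\beta\in\mathbb R$. Taking $\alpha=V_*$ and $\beta=b$ gives an equilibrium at distance $r_*\sqrt{|K|/2}$ from $v^\mu$. This proves the upper bound, both in $L^2(K)$ and in the plane.

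Since $f$ is odd, it maps the plane into itself. So the plane is invariant, and on it (4) coincides with the network storing only $v^\mu$ and $v^\nu$. Theorem 3.1 with $p=2$ gives the matching lower bound there. ∎

## 6 Spurious memories and optimality of the radius

The argument for (C) in [10] assumes that the worst perturbation of a pattern points towards another pattern. A perturbation involving more patterns can be worse, because it can be concentrated on a smaller set.

**Example:** Let $K=[0,1]$, and let $\xi^1,\dots,\xi^4$ take on its four quarters the signs

$$(+,+,+,+),\quad(+,-,+,-),\quad(+,+,-,-),\quad(+,-,-,+).$$

The mixture $v^1-\frac14\sum_\nu v^\nu$ takes the values $(0,V_*,V_*,V_*)$, so it is an equilibrium. Its distance from $v^1$ is $V_*/2<V_*/\sqrt2$. This contradicts (C), whatever the sigmoid.

In fact, the lower bound of Theorem 5.1 cannot be improved in general for any $p\ge2$.

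**Theorem 6.1:**

*(i) For every even $p$ there is an orthogonal family $\xi^1,\dots,\xi^p$ such that $R_1=r_*\sqrt{|K|/p}$ whenever the patterns are attractors.*

*(ii) For every odd $p\ge3$ there is an orthogonal family with the following property. If $g_\sigma(s)=\tanh(\sigma s)$ and $V_*\in(\frac12,1)$ satisfies the storage condition, then*

$$\frac{R_1}{V_*\sqrt{|K|/p}}\longrightarrow1\qquad\text{as }\sigma\to\infty.$$

An amplitude as in (ii) exists once $\tanh(\sigma/8)>\frac12$, by the intermediate value theorem.

**Proof:** (i) Choose $A\subset K$ with $|A|=|K|/p$, and set every $\xi^\nu=1$ on $A$. Divide $K\setminus A$ equally among the vectors in $\{-1,1\}^p$ with sum zero, and let $(\xi^1,\dots,\xi^p)$ take the corresponding value on each part. Then $\sum_\nu\xi^\nu=p\,\mathbf 1_A$, so

$$\sum_{\nu\ne\mu}(\xi^\mu,\xi^\nu)=p|A|-|K|=0.$$

The terms of this sum are equal by symmetry, so the family is orthogonal. Since $\mathbf 1_A\in E$, the state $v^1+(b-V_*)\mathbf 1_A$ is an equilibrium. Its distance from $v^1$ is $r_*\sqrt{|K|/p}$, which matches the lower bound.

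(ii) Take the family of (i) with $p+1$ members and discard the last one. Then $S=\sum_{\nu\le p}\xi^\nu$ equals $p$ on $A$ and $\pm1$ elsewhere, and $P\mathbf 1_A=S/(p+1)$. Let $\eta=\xi^1-2\cdot\mathbf 1_A$, which is $\xi^1$ with its sign reversed on $A$. We shall find a solution for which $Pv$ keeps the sign $\eta$ forever.

For $1/p<\tau<1$, the function $y_\tau=\xi^1-\tau S$ satisfies

$$\eta\,y_\tau\ge\min\{\tau p-1,\,1-\tau\}>0.$$

Also $P\eta=y_{2/(p+1)}$, and $1/p<2/(p+1)<1$. So, having fixed $\tau$, we can choose $\delta>0$, independent of $\sigma$, with $\eta y_\tau\ge4\delta$ and $\eta P\eta\ge4\delta$.

Start from $v(0)=V_*y_\tau$ and put $q=\eta Pv$. Initially $q\ge2\delta$. As long as $q\ge\delta$ throughout $K$, we have

$$|f(Pv)-\eta|\le\varepsilon:=1-\tanh(\sigma\delta/4).$$

Take $\sigma$ so large that $\varepsilon\sqrt p\le2\delta$. Then (4) and (5) give

$$\dot q=-q+\eta Pf(Pv)\ge-q+4\delta-\varepsilon\sqrt p\ge-q+2\delta.$$

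Hence $q\ge2\delta$ for as long as $q\ge\delta$. By (5), $q$ is continuous in time in the supremum norm, so $q\ge2\delta$ for all $t\ge0$. Thus $Pv\le-2\delta$ on $A$ at all times, and $v$ does not converge to $v^1$.

Since $\|v(0)-v^1\|=V_*\tau\sqrt{p|K|}$, the ratio in (ii) is at most $\tau p$ for all large $\sigma$. It is at least $1$ by Theorem 5.1. Let $\tau$ decrease to $1/p$. ∎

## 7 The discrete case

The results of Sections 3 to 5 use no property of the measure other than its finiteness. They therefore hold for any orthogonal family of sign vectors on $N$ graded response neurons, with $|K|=N$ and the Euclidean norm.

In either setting, the weaker hypothesis $\|P(v(0)-e)\|<R$ already gives convergence in Theorem 3.1. Indeed, $u=P(v-e)$ satisfies

$$\dot u=-u+P\big(f(e+u)-e\big),$$

so $\|u\|$ obeys (8) and tends to zero. Then $\frac{d}{dt}(v-e)=-(v-e)+o(1)$, and $v\to e$.

Suppose now that the sigmoid is concave, and that $v(0)$ is obtained by reversing $d$ of the $N$ signs of $v^\mu$. Then $|(\xi^\nu,v(0)-v^\mu)|\le2V_*d$ for each $\nu$, so

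$$\|P(v(0)-v^\mu)\|\le2V_*d\sqrt{p/N}.$$

This is less than $V_*\sqrt{N/p}$ when $d<N/(2p)$. The Hamming radius known for two-state neurons [1][9] thus holds for the dynamics (4) with any concave sigmoid that satisfies the storage condition.

## 8 Conclusions

For orthogonal two-valued patterns with Hebbian synapses, retrieval follows from two facts: the synaptic operator is a multiple of an orthogonal projection, and an odd sigmoid treats the two values of a pattern alike. Under the storage condition, we have shown:

- **Capacity:** every finite orthogonal family is stored.
- **Stability:** the scalar condition (6) is necessary and sufficient, including at the critical slope. It always holds for the patterns when the sigmoid is concave.
- **Basins of attraction:** for concave sigmoids and $p\ge2$, the radius lies between $V_*\sqrt{|K|/p}$ and $V_*\sqrt{|K|/2}$.
- **Optimality:** suitable families attain the lower bound for every even $p$. For every odd $p\ge3$, suitable families approach it with $\tanh(\sigma s)$ as $\sigma\to\infty$.
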